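# Convergence and sharp error bounds of sample average approximation for nonconvex problems with mixed expectation and per-scenario constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sample average approximation for two-stage problems whose recourse decisions obey per-scenario constraints and are linked by $p$ expectation equalities, which are enforced exactly on the sample. For continuous data with compact feasible sets and an integrable bound, either of two constraint qualifications yields eventual solvability and convergence with probability one, on any Polish sample space and without second-order conditions. For atomless distributions, normalized Lipschitz data, connected recourse sets and a feasibility margin $r$, the error with $N$ samples and $n$ first-stage variables is $O\big(r^{-1}(\sqrt{n/N}+p/N)\big)$ once this quantity is small. For $r\le 1/8$ we prove a matching worst-case lower bound.

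*Key words:* Sample average approximation, expectation constraints, nonconvex recourse, sample complexity

## 1. Introduction

Consider a grid operator who buys capacity $x$ today and chooses a dispatch $y(\omega)$ after demand has been observed. The nonlinear network equations must hold in every scenario. Contracts may also fix the *average* energy delivered at each of $p$ nodes. The result is a stochastic optimization problem with mixed expectation and per-scenario constraints (SOESC). It is nonconvex, its scenarios are coupled, and $p$ may be large. Resource allocation under average budgets or parity requirements has the same form.

Anitescu and Birge [1] proved that sample average approximation (SAA) converges for SOESC when the sample space is finite. They require smooth data, linearly independent constraint gradients and a strengthened second-order condition. They also assume that SAA solutions and multipliers exist and stay near the true ones. They leave open infinite sample spaces and the weakening of the second-order and existence assumptions.

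The classical theory [13, 17] treats expectation inequalities on a finite-dimensional decision. Lew, Bonalli and Pavone [12] show that sampled equalities can be infeasible, and they obtain convergence for finite-dimensional decisions by relaxing them. For decisions that are functions, strong duality follows from Lyapunov's theorem (see [11]), and empirical Lagrangian duals have finite-sample guarantees [8, 18]. A bound on the dual does not, however, show that a nonconvex SAA has a feasible point.

We prove three results for the SAA with exact equalities.

* **Convergence (Theorem 1).** Under compactness, an integrable bound and either of two constraint qualifications, the SAA is eventually solvable and converges with probability one on any Polish sample space. Corollary 1 recovers the local theorem of [1], with strict local minimality in place of its second-order condition and without its existence assumption.
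* **Rate (Theorem 2).** For atomless distributions, normalized Lipschitz data, connected recourse and feasibility margin $r$, the error is $O\big(r^{-1}(\sqrt{n/N}+p/N)\big)$ whenever this is small. The number of expectation constraints enters only at order $1/N$, and the recourse dimension does not enter. Corollary 2 allows disconnected recourse sets that have a large enough connected part.
* **Sharpness (Theorem 3).** For $r\le1/8$, this order is optimal for SAA simultaneously in $n$, $p$, $r$ and $N$.

For comparison, the usual entropy bound over decisions and multipliers gives $r^{-1}\sqrt{(n+p)/N}$, and only for the dual problem.

## 2. Formulating SOESC as a problem about random sets

Let $P$ be a completed Borel probability measure on a Polish space $\Omega$. The problem is

$$
\begin{array}{rl}
v=\inf\limits_{x\in K_x,\ y(\omega)\in K_y} & E[\phi(x,y(\omega),\omega)]\\
\text{s.t.} & E[\psi(x,y(\omega),\omega)]=0,\\
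& \Gamma(x,y(\omega),\omega)=0\quad P\text{-a.s.}
\end{array}\tag{1}
$$

Here $K_x\subset\mathbb R^n$, $K_y\subset\mathbb R^m$, $y$ is measurable, and $\psi$ takes values in $\mathbb R^p$. Put $Z(\omega)=\{(x,y)\in K_x\times K_y:\Gamma(x,y,\omega)=0\}$. We assume throughout:

**[A1]** $K_x$ and every $Z(\omega)$ are compact, and $K_y$ is closed. The functions $\phi,\psi,\Gamma$ are continuous in $(x,y)$ and measurable in $\omega$. We have $|(\phi,\psi)|\le M(\omega)$ on $Z(\omega)$, with $EM<\infty$. Problem (1) is feasible.

A pair $(x,y)$ is *$P$-admissible* if $(x,y(\omega))\in Z(\omega)$ $P$-a.s. Let $Q(x)$ be the value of (1) with $x$ fixed, and let $S$ be the set of first-stage parts of optimal solutions.

Let $P_N$ be the empirical measure of independent draws $\omega_1,\dots,\omega_N$ from $P$, and write $P_Nh=N^{-1}\sum_i h(\omega_i)$. The SAA is (1) with $P_N$ in place of $P$. Its value is $v_N$ and its first-stage solution set is $S_N$. By compactness, it has a solution whenever it is feasible.

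The recourse matters only through the compact *outcome sets*

$$F(x,\omega)=\{(\phi,\psi)(x,y,\omega):(x,y)\in Z(\omega)\}\subset\mathbb R\times\mathbb R^p .$$

We write their points as $(a,b)$ and set $\pi(a,b)=b$.

We use the following facts from [6, Chapter 8]. The map $F(x,\cdot)$ is measurable, and each of its measurable selections comes from an admissible pair. If $F(\omega)$ is measurable, nonempty, compact and integrably bounded on an atomless finite measure space, then the set $EF$ of integrals of its selections is compact and convex. Its support function is $\theta\mapsto E\max_{z\in F(\omega)}\theta^Tz$ (Aumann's theorem).

Define

$$\ell(x,\lambda,\omega)=\min\{a+\lambda^Tb:(a,b)\in F(x,\omega)\}.$$

If $P$ is atomless and the sets $F(x,\omega)$ are nonempty, these facts and the minimax theorem give

$$Q(x)=\min\{a:(a,0)\in EF(x,\cdot)\}=\sup_\lambda E\,\ell(x,\lambda,\omega).\tag{2}$$

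For atomless $P$ the sample points are almost surely distinct. The SAA then has a feasible point with first stage $x$ and cost $a$ exactly when $(Na,0)\in\sum_iF(x,\omega_i)$. We must therefore find points in this sum itself, and not merely in its convex hull.

## 3. Convergence of averages of random sets

**Notation** Norms $|\cdot|$ are Euclidean, and $\|\cdot\|_2$ is the norm of $L^2(P)$. We write $B(u,R)$ for a closed ball in $\mathbb R^p$, and $B=B(0,1)$. The letters $C,c$ denote positive universal constants. We often omit $\omega$. A subset of the unit ball of $\mathbb R^d$ has a $\delta$-net of at most $(3/\delta)^d$ points when $\delta\le1$.

The first lemma identifies limits of sampled decisions. It follows the laws of large numbers of Artstein with Hart, Vitale and Wets [2, 3, 4], with the atoms handled separately.

**Lemma 1.** *With probability one, every sequence of $P_N$-admissible pairs $(x^N,y^N)$, indexed by infinitely many $N$, has a subsequence along which*

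$$x^N\to x,\qquad P_N(\phi,\psi)(x^N,y^N)\to E(\phi,\psi)(x,y)$$

*for some $P$-admissible $(x,y)$, and $y^N(\omega)\to y(\omega)$ at every point of positive mass.*

**Proof** Let $A$ be the countable set of points of positive mass, so that $P$ is atomless on $\Omega_0=\Omega\setminus A$. For closed $U\subset\mathbb R^n$, let

$$\sigma(U,\theta,\omega)=\sup\{\theta^Tz:z\in F(x,\omega),\ x\in U\}\quad\text{on }\Omega_0,$$

and let $\sigma=0$ on $A$. Then $\sigma\le|\theta|M$. Almost surely, the strong law holds simultaneously for $M$, for $M1_A$, for the indicators of points of $A$, and for all $\sigma(U,\theta,\cdot)$ with $\theta$ rational and $U$ a rational ball. The limit $-\infty$ is allowed. Fix such a sample.

Every point of $A$ is eventually sampled. By a diagonal argument we may assume that $x^N\to x$, that $y^N(\omega)\to y(\omega)$ for each $\omega\in A$, and that $P_N[1_{\Omega_0}(\phi,\psi)(x^N,y^N)]\to z_0$. Scheffé's lemma gives $\sum_{\omega\in A}M(\omega)|P_N\{\omega\}-P\{\omega\}|\to0$. By dominated convergence, the contribution of $A$ tends to $E[1_A(\phi,\psi)(x,y)]$.

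Take rational balls $U_j\downarrow\{x\}$ containing $x$ in their interiors. For rational $\theta$ we have $\theta^Tz_0\le E\sigma(U_j,\theta)$. Compactness of $Z(\omega)$ gives $\sigma(U_j,\theta,\omega)\downarrow\sigma(\{x\},\theta,\omega)$, and hence $\theta^Tz_0\le E\sigma(\{x\},\theta)$.

The case $\theta=0$ shows that $F(x,\omega)\neq\emptyset$ almost everywhere on $\Omega_0$. The inequality then extends to all $\theta$ by continuity. By Aumann's theorem, $z_0$ is the integral over $\Omega_0$ of a selection of $F(x,\cdot)$. This selection defines $y$ on $\Omega_0$. □

The Shapley–Folkman lemma [14] says that a point of $\sum_i\operatorname{conv}F_i\subset\mathbb R^d$ has a representation in which all but $d$ summands lie in the sets $F_i$. It underlies the duality gap bounds of Aubin and Ekeland [5], but it satisfies nonlinear equalities only approximately. We show that connectedness gives exact equality. A qualitative precursor is the theorem of [7] that sums of sufficiently many non-flat continua have interior points.

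**Lemma 2.** *Let $F_1,\dots,F_N\subset\mathbb R\times\mathbb R^p$ be nonempty compact connected sets on which $|a|,|b|\le L$. Let $R>2pL$. Suppose that, for each $u\in B(u_0,R)$, the set $\sum_i\operatorname{conv}F_i$ contains a point $(a,u)$ with $a\le\alpha$. Then $\sum_iF_i$ contains a point $(a,u_0)$ with $a\le\alpha+2pL$.*

**Proof** Take $\eta>0$ so small that $R':=R-N\eta\ge p(2L+\eta)$. Let $F_i'\subset F_i$ be finite $\eta$-nets.

The set $D=\sum_i\operatorname{conv}F_i+(\mathbb R_+\times\{0\})$ contains $[\alpha,\infty)\times B(u_0,R)$. It lies within distance $N\eta$ of the closed convex set $D'$ formed in the same way from the $F_i'$. By separation, $D'$ contains the center of every ball of radius $N\eta$ contained in $D$. Thus, for $u\in B(u_0,R')$, the linear program

$$\min_{w\ge0}\ \sum_i\sum_{z=(a,b)\in F_i'}w_{iz}\,a\quad\text{s.t.}\quad\sum_i\sum_{z\in F_i'}w_{iz}\,\pi z=u,\qquad\sum_{z\in F'_i}w_{iz}=1\ \ (i\le N)$$

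is feasible and has value at most $\alpha+N\eta$.

Let $w(u)$ be its lexicographically smallest optimal solution. The coordinates of $w(u)$ are the values of successive linear programs whose right-hand sides contain $u$ and the preceding values. The value of a linear program is continuous in the right-hand side on its domain, so $w(u)$ is continuous by induction. It is also a vertex, and so has at most $N+p$ positive entries. Therefore all but at most $p$ of the blocks $w_i(u)$ are unit vectors.

The open $\eta$-neighborhood of $F_i$ is path connected. In it, choose a point $o_i$ and paths $\gamma_{iz}$ on $[0,1]$ from $o_i$ to each $z\in F_i'$. For a probability vector $w_i$, define

$$\gamma_i(w_i)=\begin{cases}\gamma_{iz}(2w_{iz}-1)&\text{if }w_{iz}>1/2\text{ for some }z,\\ o_i&\text{otherwise.}\end{cases}$$

This map is continuous and sends the unit vector at $z$ to $z$.

Put $(\Phi_0(u),\Phi_1(u))=\sum_i\gamma_i(w_i(u))$. At most $p$ summands differ from their counterparts in the linear program. Hence

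$$|\Phi_1(u)-u|\le p(2L+\eta),\qquad\Phi_0(u)\le\alpha+N\eta+p(2L+\eta).$$

The continuous map $u\mapsto u_0+u-\Phi_1(u)$ therefore sends $B(u_0,R')$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_1(u)=u_0$. Each summand is within $\eta$ of $F_i$. Let $\eta\to0$ and use compactness. □

The next lemma verifies the hypothesis of Lemma 2 for a random sample. The idea of subtracting an affine function and applying Bernstein's inequality to the nonnegative remainder comes from Carmon, Livni and Yehudayoff [10]. We chain the estimate to avoid a logarithm.

**Lemma 3.** *Let $F(\omega)$ be measurable nonempty compact sets on which both components have norm at most $1$. Let $(a,b)$ be a measurable selection with $B(Eb,r)\subset\pi EF$. If $t\ge1$ and $N\ge C(p+t)/r$, the following holds with probability at least $1-e^{-t}$. For every $u\in B(P_Nb,r/4)$, the set $N^{-1}\sum_i\operatorname{conv}F(\omega_i)$ contains a point $(\alpha,u)$ with*

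$$\alpha\le P_Na+8|u-P_Nb|/r .$$

**Proof** For $|\lambda|=1$, let $g(\lambda,\omega)=\frac12\max_{z\in F(\omega)}\lambda^T(\pi z-b(\omega))$. Then $0\le g\le1$, the function $g$ is $1$-Lipschitz in $\lambda$, and $Eg(\lambda)\ge r/2$.

For each $k\ge0$, cover the sphere by at most $(3\cdot2^k)^p$ closed subsets of diameter at most $2^{1-k}$. In each subset, mark a minimizer of $Eg$. Given $\lambda$, let $\lambda_k$ be the marked point of a subset containing $\lambda$, so that $Eg(\lambda_k)\le Eg(\lambda)$.

Set $h_0=g(\lambda_0)$ and $h_k=g(\lambda_k)-g(\lambda_{k-1})$. Then $g(\lambda)=\sum_kh_k$, and

$$|h_k|\le6\cdot2^{-k},\qquad E|h_k|\le2Eg(\lambda),\qquad Eh_k^2\le12\cdot2^{-k}Eg(\lambda).$$

There are at most $(3\cdot2^k)^{2p}$ possible functions $h_k$. Let $t_k=t+k+1+2p\log(3\cdot2^k)$, which is at most $C(k+1)(p+t)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ all these functions satisfy

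$$Eh_k-P_Nh_k\le C\Big(\sqrt{t_kEh_k^2/N}+2^{-k}t_k/N\Big).$$

Summing over $k$ gives, for every $\lambda$,

$$Eg(\lambda)-P_Ng(\lambda)\le C\sqrt{\frac{(p+t)Eg(\lambda)}N}+C\frac{p+t}N\le\frac{Eg(\lambda)}2+C'\frac{p+t}N .$$

Thus $2P_Ng(\lambda)\ge r/4$ for all unit $\lambda$. Now $2P_Ng$ is the support function of $\pi\big(N^{-1}\sum_i\operatorname{conv}F(\omega_i)\big)-P_Nb$. So every point of $B(P_Nb,r/4)$ is attained, with first coordinate at most $1$. Take the convex combination of $(P_Na,P_Nb)$ with a point lying over the boundary of this ball, giving the latter weight $4|u-P_Nb|/r$. This proves the bound. □

We now bound how far a sampled dual value can fall below the true one, uniformly in $x$. Nets in $x$ are a familiar tool for nonconvex–concave problems (see [19]). A single net loses a logarithm here, and ordinary chaining is obstructed because the maximizing multiplier may jump as $x$ varies. We adapt van Handel's interpolation method for uniformly convex bodies [16] to ellipsoids that vary with $x$.

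For $A\subset L^2(P)$, let $e_k(A)$ be the infimal radius for which fewer than $2^{2^k}$ balls cover $A$. Let $\gamma_2$ be Talagrand's chaining functional [15] for the $L^2(P)$ distance. We use three known results, in which $\mathcal F$ is a finite class of functions bounded by $1$.

**(F1)** Generic chaining with Bernstein's inequality [15, Section 2.2] gives
$$E\max_{f\in\mathcal F}(Ef-P_Nf)\le C\big(\gamma_2(\mathcal F)/\sqrt N+\log(2|\mathcal F|)/N\big).$$

**(F2)** [16, Theorem 3.1] There is a universal $\theta\in(0,1]$ with the following property. If $s_k\ge0$ and $e_k(A)\le\theta\operatorname{diam}A+\max_{f\in A}s_k(f)$ for all $k\ge0$ and all nonempty $A\subset\mathcal F$, then $\gamma_2(\mathcal F)\le C\max_f\sum_k2^{k/2}s_k(f)$.

**(F3)** If $\mathcal E$ is the image of $B$ under a linear map into $L^2(P)$ with Hilbert–Schmidt norm at most $1$, then $\sum_k2^ke_k(\mathcal E)^2\le C$. This is Carl's $\ell_2$ inequality between entropy numbers and singular values [9], summed over dyadic blocks.

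**Lemma 4.** *Let $X$ be a subset of the unit ball of $\mathbb R^n$. Let $f:X\times B\times\Omega\to[-1,1]$ be $1$-Lipschitz in $x$, continuous and concave in $\lambda$, and measurable in $\omega$. Put $H(x)=\max_{\lambda\in B}Ef(x,\lambda)$. Suppose that for each $x$ there are measurable $a_x,b_x$ with*

$$|a_x|+|b_x|\le1,\qquad Ea_x=H(x),\qquad Eb_x=0,\qquad f(x,\lambda)\le a_x+\lambda^Tb_x\ \ (\lambda\in B).$$

*Then, for $t\ge1$, with probability at least $1-e^{-t}$,*

$$\max_{\lambda\in B}P_Nf(x,\lambda)\ge H(x)-C\sqrt{(n+t)/N}\qquad\text{for all }x\in X.$$

**Proof** *Reduction.* We may assume $N\ge n$. Let $X_0\subset X$ be a $\sqrt{n/N}$-net with $\log(2|X_0|)\le C\sqrt{nN}$. For $x\in X_0$, fix a maximizer $\lambda_x$ of $Ef(x,\cdot)$ and put $f_x=f(x,\lambda_x)$. Let $\mathcal F=\{f_x\}\subset L^2(P)$, keeping one index $x$ for each element.

Both $H$ and its empirical version are $1$-Lipschitz, so it suffices to bound $\max_{\mathcal F}(Ef_x-P_Nf_x)$. By (F1) and McDiarmid's inequality, it is enough to prove

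$$\gamma_2(\mathcal F)\le C\sqrt n.\tag{3}$$

*Nearly optimal multipliers.* Let $\delta_k=6\cdot2^{-2^k/n}$ and $\tau_k=2\sum_{j\ge k}\delta_j$. The set $X_0$ can be split into at most $2^{2^k}$ parts of diameter at most $\delta_k$. Moreover,

$$\sum_k2^{k/2}\sqrt{\tau_k}\le C\sum_j2^{j/2}\sqrt{\delta_j}\le C\sqrt n.\tag{4}$$

The sets $T_k(x)=\{\lambda\in B:Ef(x,\lambda)\ge H(x)-\tau_k\}$ are compact and convex, and they contain $\lambda_x$. Since $\tau_k=\tau_{k+1}+2\delta_k$,

$$|x-x'|\le\delta_k\quad\Longrightarrow\quad T_{k+1}(x')\subset T_k(x).\tag{5}$$

The gap $a_x+\lambda^Tb_x-f(x,\lambda)$ lies in $[0,2]$ and has mean $H(x)-Ef(x,\lambda)$. Therefore

$$f_x=a_x+\lambda_x^Tb_x\ \text{ a.s.},\qquad\|a_x+\lambda^Tb_x-f(x,\lambda)\|_2\le\sqrt{2\tau_k}\quad(\lambda\in T_k(x)).\tag{6}$$

*Interpolation.* Write $\|\lambda\|_x=\|\lambda^Tb_x\|_2$. With $\theta$ as in (F2), define

$$I_k(x)=\min_{\lambda\in T_k(x)}\big\{|\lambda|^2+\theta2^{k/2}\|\lambda-\lambda_x\|_x\big\},\qquad D_k(x)=I_{k+1}(x)-I_k(x).$$

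Then $0\le I_k\le I_{k+1}\le1$, so $\sum_kD_k(x)\le1$. Fix $k$, and let $\mu_x$ attain $I_{k+1}(x)$. Using $\mu_x$ as a candidate in $I_k(x)$ gives

$$\|\mu_x-\lambda_x\|_x\le3\theta^{-1}2^{-k/2}D_k(x).\tag{7}$$

*Entropy of a subset.* Fix a nonempty $A\subset\mathcal F$, identified with its set of indices, and let $\Delta$ be its $L^2$ diameter. Put

$$s=3\theta^{-1}2^{-k/2}\max_{x\in A}D_k(x)+\sqrt{2\tau_k}.$$

Split $A$ into at most $2^{2^k}$ parts of Euclidean diameter at most $\delta_k$, and take $x,x'$ in the same part. We have three estimates:

* $\|f_{x'}-f(x',\mu_{x'})\|_2\le s$, by (6) and (7);
* $\|f(x',\mu_{x'})-f(x,\mu_{x'})\|_2\le\min\{2,\delta_k\}\le\sqrt{2\delta_k}\le s$;
* $\|f(x,\mu_{x'})-a_x-\mu_{x'}^Tb_x\|_2\le s$, by (5) and (6).

Adding them, and then using the identity in (6), we get

$$\|f_{x'}-a_x-\mu_{x'}^Tb_x\|_2\le3s,\qquad\|\mu_{x'}-\lambda_x\|_x\le\Delta+3s.\tag{8}$$

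These bounds also hold for $x'=x$. So the midpoint $\mu=(\mu_x+\mu_{x'})/2$ lies in $T_k(x)$ and satisfies $\|\mu-\lambda_x\|_x\le\Delta+3s$. Consequently,

$$|\mu_x|^2\le I_k(x)+D_k(x)\le|\mu|^2+\theta2^{k/2}(\Delta+4s).$$

By symmetry the same bound holds for $|\mu_{x'}|^2$. The parallelogram identity gives

$$|\mu_x-\mu_{x'}|^2\le\rho^2:=4\theta2^{k/2}(\Delta+4s).$$

Let $\mathcal E_x=\{\lambda^Tb_x:\lambda\in B\}$. By (8), the part containing $x$ lies within $3s$ of a translate of $\rho\mathcal E_x$. Covering the parts separately and using $\rho e\le2^{-k/2}\rho^2/4+2^{k/2}e^2$, we obtain

$$e_{k+1}(A)\le3s+\rho\max_{x\in A}e_k(\mathcal E_x)\le\theta\Delta+7s+2^{k/2}\max_{x\in A}e_k(\mathcal E_x)^2 .$$

The hypothesis of (F2) therefore holds with $s_0=1$ and

$$s_{k+1}(f_x)=42\,\theta^{-1}2^{-k/2}D_k(x)+14\sqrt{2\tau_k}+2^{1+k/2}e_k(\mathcal E_x)^2 .$$

The map $\lambda\mapsto\lambda^Tb_x$ has squared Hilbert–Schmidt norm $E|b_x|^2\le1$. Hence (F3), (4) and $\sum_kD_k\le1$ give $\sum_k2^{k/2}s_k(f_x)\le C\sqrt n$. This proves (3). □

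## 4. Application of the theory to SOESC

We begin with convergence, under either of two constraint qualifications.

**[A2]** For each $\epsilon>0$ there are $\rho>0$ and admissible pairs $(x_u,y_u)$, $u\in B(0,\rho)$, with the following properties. For almost every $\omega$, the map $u\mapsto(x_u,y_u(\omega))$ is continuous into $Z(\omega)$. For all $u$,
$$E\phi(x_u,y_u)\le v+\epsilon,\qquad|E\psi(x_u,y_u)-u|<\rho .$$

**[A3]** $P$ is atomless, and $0\in\operatorname{int}\pi EF(x^*,\cdot)$ for some $x^*\in S$. There are measurable nonempty compact connected sets $G(\omega)\subset F(x^*,\omega)$ such that $\pi EG$ contains a ball of radius $r_0>0$, with any center.

Condition [A2] allows atoms and lets the first stage help to satisfy the equalities. In [A3], one can take $G=F(x^*,\cdot)$ when the recourse sets are connected. For mixed-integer convex or linear complementarity recourse, a candidate for $G$ is obtained by fixing the integer variables or the complementarity pattern.

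**Theorem 1.** *Assume* **[A1]** *and either* **[A2]** *or* **[A3]**. *Then $S\ne\emptyset$. With probability one, $S_N\neq\emptyset$ for all large $N$, and*

$$v_N\to v,\qquad\sup_{x\in S_N}\operatorname{dist}(x,S)\to0 .$$

**Proof** It suffices to show that $\limsup v_N\le v$ almost surely. Indeed, the SAA is then eventually solvable. By Lemma 1, every sequence of its solutions has a subsequence whose first stages and costs converge to those of a feasible point of (1). That point has cost at most $v$, so it is optimal. All the assertions follow.

Under [A2], fix $\epsilon$. The uniform strong law for continuous, integrably bounded functions on a compact set [13, Chapter 7] applies to $(\phi,\psi)(x_u,y_u)$. For large $N$, the map $u\mapsto u-P_N\psi(x_u,y_u)$ therefore sends $B(0,\rho)$ into itself. A Brouwer fixed point gives an SAA-feasible pair of cost at most $v+2\epsilon$. Let $\epsilon\to0$ along a sequence.

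Under [A3], let $B(u_1,r_0)\subset\pi EG$. By the Artstein–Vitale law [3], $k^{-1}\sum_{i\le k}\operatorname{conv}G(\omega_i)\to EG$ almost surely in Hausdorff distance. The projections of these convex sets thus eventually contain $B(u_1,r_0/2)$. Also $\max_{i\le k}M(\omega_i)=o(k)$ almost surely, since $EM<\infty$. Lemma 2 with $R=kr_0/4$ gives

$$B(ku_1,kr_0/4)\subset\pi\sum_{i\le k}G(\omega_i)\qquad\text{for all large }k.\tag{9}$$

The function $V(u)=\min\{a:(a,u)\in EF(x^*,\cdot)\}$ is convex and finite near $0$. It is therefore continuous at $0$, where it equals $v$. For small $\eta>0$, choose a selection $(a,b)$ of $F(x^*,\cdot)$ with $Eb=-\eta u_1/(1-\eta)$ and $Ea=V(Eb)$.

Use this selection at the samples $i>k=\lfloor\eta N\rfloor$. Almost surely, $-k^{-1}\sum_{k<i\le N}b(\omega_i)\to u_1$. By (9), the first $k$ samples can eventually cancel this sum exactly. Hence $\limsup v_N\le\eta EM+(1-\eta)V(Eb)$. Let $\eta\to0$ along a sequence. □

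For finite $\Omega$ we recover the local statement of [1] in a stronger form. This special case can also be obtained from classical stability theory for nonlinear programs.

**Corollary 1.** *Let $\Omega$ be finite with positive probabilities. Let the data be continuously differentiable, and let $K_x,K_y$ be given by sign constraints. Suppose that $z^*=(x^*,y^*)$ is a strict local minimizer satisfying the linear independence constraint qualification. Then $z^*$ has a neighborhood such that, with probability one, the SAA restricted to it is eventually solvable and all its solutions converge to $z^*$.*

**Proof** Intersect $K_x$ with the closed $\eta$-ball about $x^*$, and append the component $\max\{0,|y-y^*(\omega)|-\eta\}$ to $\Gamma$. For small $\eta$, the restricted problem satisfies [A1] and has the unique solution $z^*$.

Hold at zero the variables whose sign constraints are active. The Jacobian of all the equalities with respect to the remaining variables is onto. The implicit function theorem gives a continuous admissible family $z_u$ with $z_0=z^*$ and $E\psi(z_u)=u$. Thus [A2] holds. Apply Theorem 1, and use the last assertion of Lemma 1 for the recourse variables. □

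For the rate, we make two quantitative assumptions. The unit constants in [A4] are a normalization.

**[A4]** $P$ is atomless, $K_x$ lies in the unit ball, and $|\phi|,|\psi|\le1$ on $Z(\omega)$. For every $\omega$, the sets $F(x,\omega)$, $x\in K_x$, are nonempty and $1$-Lipschitz in $x$ in Hausdorff distance.

**[A5]** There is $r\in(0,1]$ such that $B(0,r)\subset\pi EF(x,\cdot)$ for all $x\in K_x$.

These imply $E\ell(x,\lambda)\le1-r|\lambda|$ and $E\ell(x,0)\ge-1$. By (2),

$$Q(x)=\max_{|\lambda|\le\Lambda}E\ell(x,\lambda),\qquad\Lambda=2/r.\tag{10}$$

In particular, $Q$ is Lipschitz and $S\neq\emptyset$. The following is our main result.

**Theorem 2.** *Assume* **[A1]**, **[A4]** *and* **[A5]**. *Suppose that, for some $x^*\in S$, the set $F(x^*,\omega)$ is almost surely connected. There are universal constants $c,C$ such that, if $t\ge1$ and*

$$\varepsilon:=\frac1r\left(\sqrt{\frac{n+t}N}+\frac pN\right)\le c,$$

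*then with probability at least $1-4e^{-t}$ the SAA has a solution, and*

$$|v_N-v|\le C\varepsilon,\qquad Q(x)-v\le C\varepsilon\quad\text{for all }x\in S_N .$$

**Proof** By (2), each $F(x,\cdot)$ has a selection $(a,b)$ with $Ea=Q(x)$ and $Eb=0$. By (10), Lemma 4 applies to

$$f(x,\lambda)=\frac{\ell(x,\Lambda\lambda)}{1+\Lambda},\qquad a_x=\frac a{1+\Lambda},\qquad b_x=\frac{\Lambda b}{1+\Lambda}.$$

So, with probability at least $1-e^{-t}$,

$$\max_{|\lambda|\le\Lambda}P_N\ell(x,\lambda)\ge Q(x)-\frac Cr\sqrt{\frac{n+t}N}\qquad\text{for all }x\in K_x.\tag{11}$$

By weak duality, the left side is at most the cost of any SAA-feasible pair with first stage $x$.

Now let $(a,b)$ be the selection for $x^*$. We have $E|P_Nb|\le N^{-1/2}$. The inequalities of Hoeffding and McDiarmid give, with probability at least $1-2e^{-t}$,

$$P_Na\le v+\sqrt{2t/N},\qquad|P_Nb|\le3\sqrt{t/N}.\tag{12}$$

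If $c$ is small, Lemma 3 applies to $F(x^*,\cdot)$ and $3p/N+3\sqrt{t/N}\le r/4$. Outside a further event of probability at most $e^{-t}$, every $u\in B(0,3p)$ is then attained in $\sum_i\operatorname{conv}F(x^*,\omega_i)$ with first coordinate at most

$$\alpha=Nv+\sqrt{2tN}+24(p+\sqrt{tN})/r .$$

Apply Lemma 2 with $L=1$, $R=3p$ and $u_0=0$. The SAA is feasible, and $v_N\le(\alpha+2p)/N\le v+C\varepsilon$.

For $x\in S_N$, (11) gives $v\le Q(x)\le v_N+C\varepsilon$. Both conclusions follow. □

**Corollary 2.** *In Theorem 2, replace connectedness of $F(x^*,\omega)$ by* **[A3]**. *The conclusions then hold, with probability at least $1-5e^{-t}$, provided that*

$$\varepsilon:=\frac1r\left(\sqrt{\frac{n+t}N}+\frac{p+t}{r_0N}\right)\le c .$$

**Proof** Inequality (11) does not use connectedness, so we need only show that $v_N\le v+C\varepsilon$. Let $k=\lceil C_1(p+t)/r_0\rceil$ with $C_1$ a large universal constant. For small $c$ we have $k\le rN/100$.

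Apply Lemma 3 to $G$ and the first $k$ samples, with a selection whose mean projects to the center of the ball in [A3]. We find that $\pi\sum_{i\le k}\operatorname{conv}G(\omega_i)$ contains a ball $B(u_2,7p)$ with $|u_2|\le k$. By Lemma 2, $\pi\sum_{i\le k}G(\omega_i)$ contains $B(u_2,4p)$.

Next apply Lemma 3 and (12) to the other $N-k$ samples. They give a point $(\alpha,-u_2)\in\sum_{i>k}\operatorname{conv}F(x^*,\omega_i)$ with

$$\alpha\le(N-k)v+C(\sqrt{tN}+k)/r .$$

By the Shapley–Folkman lemma, some point of $\sum_{i>k}F(x^*,\omega_i)$ differs from it by at most $2(p+1)\le4p$ in each of the two components. The first $k$ samples cancel its second component exactly, at cost at most $k$. Hence $v_N\le(\alpha+4p+k)/N\le v+C\varepsilon$. □

We finally show that both terms in Theorem 2, and the factor $1/r$ on each, are necessary.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $n,p,N\ge1$ and $0<r\le1/8$ satisfy $\varepsilon_0:=r^{-1}(\sqrt{n/N}+p/N)\le c$. Then some problem satisfying* **[A1]**, **[A4]** *and* **[A5]**, *with all recourse sets connected, has the following behavior with probability at least $1/2$: the SAA is solvable, and*

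$$|v_N-v|\ge c\varepsilon_0,\qquad Q(x)-v\ge c\varepsilon_0\quad\text{for all }x\in S_N .$$

**Proof** Let $q=p-1$. Let $W\subset\mathbb R^q$ be a finite union of segments $[0,e]$ with $|e|=1/4$, whose convex hull contains the ball of radius $1/8$ about $0$. If $q=0$, omit $W$ and the variables $w,\xi$ below. Take $y=(w,s)\in W\times[-1,1]$ and

$$\phi=s,\qquad\psi=\big(w-\xi(\omega),\ \chi(x,w,\omega)-3rs\big),\qquad\Gamma=0,$$

where $E\xi=0$ and $|\xi|,|\chi|\le1/4$. Then $|\psi|\le1$, and the cost of a feasible pair is the mean of $\chi/(3r)$.

Let $(u',u'')\in B(0,r)$. Since $P$ will be atomless, we can achieve $Ew=u'$ with $P(w\ne0)\le8r$. In both constructions below, such a policy has $|E\chi|\le2r$. A constant $s$ then gives the last component of $\psi$ the mean $u''$. Thus [A5] holds.

*Case 1: $p/N\ge2\sqrt{n/N}$.* Then $p\ge2$. Let $\omega=\xi$ be uniform on the ball of radius $1/4$ in $\mathbb R^q$. Let $K_x=\{x^0,x^1\}$ with $|x^0-x^1|=1$. Put

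$$\chi(x^0,w)=\tfrac14\min\{1,|w|/\eta\},\qquad\chi(x^1,w)=\beta:=q/(8N).$$

Then [A4] holds, $v=Q(x^0)=0$ and $Q(x^1)=\beta/(3r)$.

SAA feasibility requires $\sum_iw_i=\sum_i\xi_i$. If fewer than $q$ of the $w_i$ have norm at least $\eta$, then $\sum_i\xi_i$ lies within $N\eta$ of a fixed finite union of proper subspaces. This sum has a density, so for small $\eta$ that event has probability at most $1/4$. Outside it, every SAA-feasible pair at $x^0$ has $P_N\chi\ge q/(4N)=2\beta$.

By Theorem 2 with $K_x=\{x^1\}$ and $t=3$, the SAA is feasible at $x^1$ with probability at least $3/4$. So, with probability at least $1/2$, we have $S_N=\{x^1\}$ and $v_N=Q(x^1)=\beta/(3r)\ge\varepsilon_0/72$.

*Case 2: $p/N<2\sqrt{n/N}$.* Let $J=11^n$. By a volume argument, the unit ball contains points $x^0,\dots,x^J$ at mutual distances at least $1/12$. These form $K_x$. Let $\omega$ consist of independent uniform signs $\sigma_1,\dots,\sigma_J$ and an independent uniform variable on $[0,1]$. Put

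$$\xi=0,\qquad\chi(x^0)=0,\qquad\chi(x^j)=\beta+\sigma_j/24,\qquad\beta=\tfrac1{144}\sqrt{n/N}.$$

Again [A4] holds, $v=Q(x^0)=0$, and $Q(x^j)=\beta/(3r)$ for $j\ge1$.

Split the sample into $n$ blocks, each of size at least $N/(2n)$. By the Paley–Zygmund inequality and symmetry, a sum of $k$ independent signs is at most $-\sqrt k/2$ with probability at least $3/32>1/11$. So each $j$ has probability at least $11^{-n}$ of satisfying $P_N\sigma_j\le-\frac13\sqrt{n/N}$, that is, $P_N\chi(x^j)\le-\beta$. By independence, some $j$ satisfies this with probability at least $1-1/e$.

Since $Nr^2\ge n$, Hoeffding's inequality gives $\max_j|P_N\sigma_j|\le24r$ with probability at least $0.9$. In that event every $x^j$ is SAA-feasible. With probability at least $1/2$, therefore, $v_N\le-\beta/(3r)$ and $x^0\notin S_N$. Finally, $\beta/(3r)\ge\varepsilon_0/1296$. □

We close this section with two comments on the assumptions.

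First, connectedness cannot simply be dropped. Let $\omega$ be uniform on $[0,1]$, with $y\in\{0,1\}$, $\phi=0$ and $\psi=y-\omega$. Then [A4] and [A5] hold with $r=1/2$, but the SAA is almost surely infeasible for every $N$.

Second, both connectedness and the term $p/N$ are the price of enforcing the equalities exactly. In the spirit of the saddle point formulation suggested in [1], let $\hat x$ minimize the left side of (11). At $x^*$ that expression is at most $P_Na+\Lambda|P_Nb|$. Under [A1], [A4] and [A5] alone, (11) and (12) therefore give $Q(\hat x)-v\le Cr^{-1}\sqrt{(n+t)/N}$ with probability at least $1-3e^{-t}$.

## 5. Conclusions and future work

Under compactness, an integrable bound and a constraint qualification, SAA for SOESC is eventually solvable and converges on any Polish sample space, with no second-order condition. Under [A4], [A5] and connected recourse, its worst-case error has order $r^{-1}(\sqrt{n/N}+p/N)$, for $r\le1/8$ and whenever this quantity is small.

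Three questions remain. Our theorems concern global solutions, and corresponding results for stationary points would be useful in computation. We do not know whether the dependence on $r_0$ in Corollary 2 is optimal. Finally, the rate assumes that the recourse alone supplies the feasibility margin, and a sharp quantitative version of [A2] would remove that restriction.
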